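# Real Root Classification of Likelihood Equations for 3×n Matrices of Rank Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real root classification problem for a statistical model asks how the numbers of real and positive critical points of the likelihood function depend on the data. We solve it for $3\times n$ matrices of rank two, for every $n\ge3$. This model has $2^{n+1}-6$ complex critical points. We prove that at most $4n-6$ of them are positive and at most $2n-3$ are local maxima. We also determine exactly which pairs of real and positive counts occur. In particular, both bounds are sharp, and all critical points can be real. The proof reduces the likelihood equations to a single equation, which compares the width of an ellipse with the total width of $n$ other ellipses. The same reduction gives the nonproperness set in closed form. For matrices of arbitrary size and rank, we determine the smallest generic number of positive critical points.

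**Keywords:** Real root classification; Likelihood equation; Nonproperness; Latent class model

## 1. Introduction

**Background.** Let $\mathcal M$ be the set of positive $3\times n$ matrices $p$ of rank at most two whose entries sum to one. This is the latent class model that mixes two independent distributions. Given a data table $u=(u_{ij})$ with total $N$, one maximizes
$$\ell_u(p)=\sum_{i,j}u_{ij}\log p_{ij}$$
over $\mathcal M$.

A *critical point* is a zero of $d\ell_u$ on the manifold of complex rank-two matrices with nonzero entries summing to one. The normal space to the rank-two locus at $p$ consists of the matrices $ab^\top$ with $a^\top p=0$ and $pb=0$. With $q=Np$, the likelihood equations are therefore
$$u_{ij}=q_{ij}(1+a_ib_j),\qquad a^\top q=0,\qquad qb=0,\qquad a\ne0.\tag{1.1}$$

For generic data there are $2^{n+1}-6$ critical points (Rodriguez and Wang, 2017). This number is the *ML-degree*. For a positive table $u$, let $R(u)$ and $P(u)$ be the numbers of real and of positive critical points.

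**Example 1.1.** For $n=3$ the ML-degree is $10$. Hoşten et al. (2005, Section 5) found a table with six positive critical points, three of which are local maxima. We show that no table has more. The generic values of $(R,P)$ are exactly
$$(2,2),\quad(6,2),\quad(6,6),\quad(10,2),\quad(10,6).$$

**Challenge.** The standard approach first computes a discriminant variety, made of a discriminant locus and a nonproperness set (Lazard and Rouillier, 2007). It then samples each component of the complement. Rodriguez and Tang (2017) carried this out for symmetric $3\times3$ matrices, of ML-degree $6$.

For general $3\times3$ matrices, Tang et al. (2026) computed the nonproperness set by interpolation. The discriminant of the elimination polynomial, computed by Tang et al. (2018), has degree $342$ and occupies over 30 GB. To our knowledge, the classification was open even for this model. Moreover, computations for fixed $n$ cannot settle the whole family.

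**Problem Statement.**

Input: An integer $n\ge3$.

Output: All pairs $(R,P)$ that occur on open sets of positive tables, and an explicit rule giving the pair of each table.

**Contribution.**

- **(a)** We express $R$ and $P$ as numbers of zeros of explicit functions on a real projective line (Theorem 2.1).
- **(b)** We determine all generic pairs $(R,P)$ and the largest number of local maxima (Theorem 2.2 and Table 1). This is the main result.
- **(c)** We give the nonproperness set with respect to the probability variables (Theorem 2.3). Tang et al. (2026) ask whether factors irrelevant to the classification can be discarded in advance. For this family all of them can. For $n=3$, so can the determinant of the data, although it vanishes at positive tables (Corollary 2.4).
- **(d)** For $m\times n$ matrices of rank $r$, we find the smallest generic value of $P$. We also show that in rank two no linear upper bound holds for $m\ge4$ (Theorem 2.5).

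| $n$ | ML-degree = largest $R$ | Largest $P$ | Most local maxima | Number of pairs $(R,P)$ |
|---|---|---|---|---|
| 3 | 10 | 6 | 3 | 5 |
| 4 | 26 | 10 | 5 | 18 |
| 5 | 58 | 14 | 7 | 54 |
| 10 | 2042 | 34 | 17 | 4563 |

*Table 1. The classification for generic positive $3\times n$ tables.*

We now indicate what is taken from earlier work. The coordinates in Section 2.2 turn (1.1) into scattering equations on a complete bipartite graph. A link between those equations and determinantal models appears in Betti et al. (2025, Section 6). The factor two in Theorem 2.1 reflects the ML-duality of Draisma and Rodriguez (2014).

The upper bound uses a theorem of Duan (2026) on zeros of sums of powers of quadratics; see also Oliveira (2026). We reach that theorem by differentiating twice, as Binyamini et al. (2026, Section 4) do. Sattelberger and van der Veer (2023) give a tropical description of the hyperplanes along which critical points escape, for a class of smooth varieties.

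The new steps are the reduction of (1.1) to one equation, the fact that this equation can involve arbitrary ellipses, and the polygon construction that realizes every pair.

**Structure of the Paper.** Section 2 states and proves the theorems. Section 3 gives the resulting counting procedure and two examples. Section 4 discusses what remains open.

## 2. Theorem

We state the results in Section 2.1 and prove them in Sections 2.2–2.5.

### 2.1. Classification of the Data

Let $u_1,\dots,u_n$ be the columns of $u$, and put $u_0=u_1+\dots+u_n$. Let $c_j$ be the sum of the entries of $u_j$, so that $c_0=N$. We write $(i,i',i'')$ for a cyclic permutation of $(1,2,3)$.

Let $H=\{z\in\mathbb R^3: z_1+z_2+z_3=0\}$. This plane contains the vectors
$$e_1=(0,1,-1),\qquad e_2=(-1,0,1),\qquad e_3=(1,-1,0),$$
whose sum is zero. For $v\in\mathbb C^3$, define a quadratic form on $H$ by
$$Q_v(z)=\sum_iv_i^2z_i^2-2\sum_iv_{i'}v_{i''}z_{i'}z_{i''}.$$
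It is determined by the three values $Q_v(e_i)=(v_{i'}+v_{i''})^2$. Put $Q_j=Q_{u_j}$ for $0\le j\le n$.

For positive $u$ these forms are positive definite (Lemma 2.6). For $\varepsilon\in\{\pm1\}^n$, let
$$f_\varepsilon=\sum_{j=1}^n\varepsilon_j\sqrt{Q_j}-\sqrt{Q_0},\qquad f=f_{(1,\dots,1)},\qquad g=\frac{f}{z_1z_2z_3}.\tag{2.1}$$
Thus $f$ is a difference of support functions: that of a Minkowski sum of $n$ ellipses, minus that of one ellipse.

Since $\sqrt{Q_v(e_i)}$ is linear in $v>0$, we have $f(e_i)=0$, and $f_\varepsilon(e_i)<0$ for every other $\varepsilon$. Hence $g$ is analytic on $H\setminus\{0\}$. We write $Z(\cdot)$ for the number of distinct zeros of a function on the real projective line $\mathbb P(H)$.

The product $\prod_\varepsilon f_\varepsilon$ is a polynomial in $Q_0,\dots,Q_n$. So
$$E_u=\frac1{z_1z_2z_3}\prod_\varepsilon f_\varepsilon$$
is a binary form of degree $2^n-3$ whose coefficients are polynomials in $u$. Let $D(u)$ be its discriminant. For $n=3$, the form $E_u$ is a quintic.

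**Theorem 2.1.** *For every positive $3\times n$ table $u$ of rank three,*
$$P(u)=2Z(g),\qquad R(u)-P(u)=2\sum_{\varepsilon\ne(1,\dots,1)}Z(f_\varepsilon).$$

**Theorem 2.2 (Main Theorem).** *Let $n\ge3$.*

1. *For every positive table $u$, we have $P(u)\le4n-6$, and $\ell_u$ has at most $2n-3$ local maxima on $\mathcal M$.*
2. *The polynomial $D$ is nonzero. If $u$ is positive of rank three and $D(u)\neq0$, then*
$$R\equiv P\equiv2\pmod 4,\qquad 2\le P\le4n-6,\qquad P\le R\le2^{n+1}-6,\tag{2.2}$$
*and $\ell_u$ has exactly $P/2$ local maxima. All tables of rank three in one connected component of $\{u>0: D(u)\ne0\}$ have the same pair $(R,P)$.*
3. *Every pair satisfying (2.2) occurs on a nonempty open set of positive tables.*

Let $\mathcal L\subset\mathbb C^{3n}\times\mathbb C^{3n}$ be the closure of the set of pairs $(u,p)$ in which $p$ is a critical point for $u$. Its *nonproperness set* consists of the tables having no compact neighborhood with compact preimage in $\mathcal L$.

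**Theorem 2.3.** *For $n\ge3$, the nonproperness set of $\mathcal L$ is the zero set of*
$$N\cdot\prod_{i=1}^3\ \prod_{\substack{J\subset\{1,\dots,n\}\\2\le|J|\le n-1}}\ \sum_{j\in J}(u_{i'j}+u_{i''j}).$$

None of these factors vanishes at a positive table. If Lagrange multipliers are kept as unknowns, one must also consider tables for which a critical point reaches the singular locus of the model (see Horobeţ and Rodriguez, 2017). For $n=3$, this is how the nonlinear factor $\det u$ arises.

**Corollary 2.4.** *For $n=3$, the polynomial $\det u$ does not divide $D$. Hence $R$ and $P$ are the same on the two sides of $\det u=0$ near a general positive point of this hypersurface.*

Critical points on $m\times n$ matrices of rank $r$ are defined as in Section 1.

**Theorem 2.5.** *Let $2\le r<m\le n$.*

1. *A generic positive table has at least $\binom{m-1}{r-1}$ positive critical points of rank $r$. Equality holds on a nonempty open set.*
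2. *Let $r\in\{2,m-1\}$, $k\geq2$ and $n\ge(m-2)(k+1)+1$. On a nonempty open set of positive tables, there are at least $(k-1)^{m-2}$ positive critical points of rank $r$.*

### 2.2. Proof of Theorem 2.1

Lemma 2.6 identifies positive columns with ellipses. Lemma 2.7 solves (1.1) when the $a_i$ are nonzero and distinct. Lemma 2.8 treats all positive solutions, including the remaining cases.

We first record two consequences of (1.1). The matrix $q$ has the same row and column sums as $u$, and so $a\cdot u_0=0$. Also,
$$u=q+\operatorname{diag}(a)\,q\operatorname{diag}(b).$$
So if $u$ has rank three, then $q$ has rank exactly two, and $q$ determines $a$ up to scale.

**Lemma 2.6.** *The map $v\mapsto Q_v$ is a bijection from $\mathbb R^3_{>0}$ to the positive definite forms on $H$.*

*Proof.* Since $e_1+e_2+e_3=0$, a form with values $Q(e_i)=l_i^2$, where $l_i>0$, is positive definite exactly when $l_1,l_2,l_3$ are the sides of a nondegenerate triangle. The equations $l_i=v_{i'}+v_{i''}$ have the unique solution $v_i=(l_{i'}+l_{i''}-l_i)/2$. This solution is positive exactly when the strict triangle inequalities hold. ∎

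Suppose that all $u_{ij}$ and $c_j$ with $0\le j\le n$ are nonzero. Fix $x\in\mathbb C^3$ with distinct entries, and put
$$z_i=x_{i'}-x_{i''},\qquad\Phi_j(y)=\sum_iu_{ij}(y-x_{i'})(y-x_{i''}),\qquad\Lambda_{ij}=\Phi_j'(x_i).$$
The quadratic $\Phi_j$ has leading coefficient $c_j$. Its discriminant is $Q_j(z)$, as one checks at $z=e_1,e_2,e_3$. The quantity $\Lambda_{ij}$ is bilinear in $u_j$ and $z$.

Choosing a root $y_j$ of $\Phi_j$ is the same as choosing a square root $\delta_j=\Phi_j'(y_j)$ of $Q_j(z)$. Since $\Phi_j(x_i)=-u_{ij}z_{i'}z_{i''}\ne0$, we have $y_j\ne x_i$. The identity $\Phi_j(x_i)=\frac12(x_i-y_j)(\Lambda_{ij}+\delta_j)$ gives
$$w_{ij}:=\frac{u_{ij}}{x_i-y_j}=-\frac{\Lambda_{ij}+\delta_j}{2z_{i'}z_{i''}}.$$
Because $\Lambda_{i0}=\sum_{j\ge1}\Lambda_{ij}$, it follows that
$$w_{i0}-\sum_{j\ge1}w_{ij}=\frac{\delta_1+\dots+\delta_n-\delta_0}{2z_{i'}z_{i''}}.\tag{2.3}$$

Define the complex projective variety
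$$\Sigma_u=\{[z:\delta_0:\dots:\delta_n]\ :\ z\in H\otimes\mathbb C,\ \ \delta_j^2=Q_j(z)\text{ for all }j,\ \ \delta_0=\delta_1+\dots+\delta_n\}.$$
Call a vector $a$ *ordinary* if its entries are nonzero and distinct. Call a critical point ordinary if its vector $a$ is.

**Lemma 2.7.** *Let $u$ be a complex table of rank three with all $u_{ij}$ and $c_j$ nonzero $(0\le j\le n)$. The ordinary critical points correspond bijectively to the points of $\Sigma_u$ with $z_1z_2z_3\ne0$, by*
$$p_{ij}=\frac{u_{ij}}N\cdot\frac{x_i-y_0}{x_i-y_j}=-\frac{(\Lambda_{i0}-\delta_0)(\Lambda_{ij}+\delta_j)}{4N^2z_{i'}z_{i''}}.\tag{2.4}$$
*If $u$ is positive, then $p$ is real exactly when $[z]$ is real. For real $z$, the matrix $p$ is positive exactly when $\delta_0,\dots,\delta_n$ have the same sign.*

*Proof.* Substitute $a_i=1/(x_i-y_0)$ and $b_j=y_0-y_j$. This identifies pairs $(a,b)$ with $a$ ordinary, modulo $(a,b)\mapsto(ta,b/t)$, with tuples $(x,y_0,\dots,y_n)$ having $x_1,x_2,x_3,y_0$ distinct, modulo affine maps of the line.

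We have $1+a_ib_j=(x_i-y_j)/(x_i-y_0)$. So the first equation of (1.1) says that $a_iq_{ij}=w_{ij}$. It also gives
$$a_i^2(qb)_i=a_i\Big(u_{i0}-\sum_{j\ge1}q_{ij}\Big)=w_{i0}-\sum_{j\ge1}w_{ij}.\tag{2.5}$$

The equations $a^\top q=0$ and $a\cdot u_0=0$ say that $\Phi_j(y_j)=0$ for $0\le j\le n$. By (2.3) and (2.5), the remaining equation $qb=0$ says that $\delta_0=\delta_1+\dots+\delta_n$. Translations of the line fix $(z,\delta)$, and dilations rescale it. This proves the bijection. The second formula in (2.4) follows from $\Lambda_{i0}-\delta_0=2N(x_i-y_0)$.

Now let $u$ be positive. If $p$ is real, then $a$, and hence $z$, can be taken real. Conversely, let $x$ be real. The values $\Phi_j(x_i)$ alternate in sign along the line. So $\Phi_j$ has one root in each of the two bounded intervals cut out by $x_1,x_2,x_3$, and the sign of $\delta_j$ tells which interval contains $y_j$. Thus $p$ is real. It is positive exactly when every $y_j$ lies in the same interval as $y_0$. ∎

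For the next lemma, let $u$ be positive, of any rank. Let $\Gamma$ be the real projective line $\{a:a\cdot u_0=0\}$. Every $a\in\Gamma$ has entries of both signs. So the strictly concave function
$$b\mapsto\sum_iu_{ij}\log(1+a_ib)$$
has a unique critical point $b_j(a)$ on the bounded interval where all $1+a_ib>0$. This point depends analytically on $a$. Put
$$q_{ij}(a)=\frac{u_{ij}}{1+a_ib_j(a)},\qquad F(a)=\ell_u\big(q(a)/N\big),\qquad\zeta_i(a)=a_i(a_{i''}-a_{i'}).$$
By construction $a^\top q(a)=0$, and so $q(a)/N\in\mathcal M$.

**Lemma 2.8.** *Let $u$ be positive.*

1. *The map $\zeta:\Gamma\to\mathbb P(H)$ is an unramified double covering.*
2. *In a local coordinate on $\Gamma$, the derivative $F'$ equals $g\circ\zeta$ times a nowhere vanishing analytic function. It vanishes exactly where $(q(a),a,b(a))$ solves (1.1).*
3. *Every positive critical point equals $q(a)/N$ for a unique $a\in\Gamma$. It is a local maximum of $\ell_u$ on $\mathcal M$ exactly when $a$ is a local maximum of $F$.*
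4. *Every critical point that is not ordinary is positive.*

*Proof.* (1) For ordinary $a$, put $x_i=1/a_i$ and $\alpha=a_1a_2a_3$. Then $z=\zeta(a)/\alpha$. Every real $z$ with $z_1z_2z_3\neq0$ therefore has two distinct real preimages $a_i=1/(x_i-y_0)$, one for each root $y_0$ of $\Phi_0$.

Since $\zeta$ is given by quadrics, it has degree two and no base points. A real ramification point would produce nearby real values with nonreal preimages. So there is none.

(2) Let $a\in\Gamma$ be ordinary. Take $x_i=1/a_i$, $y_0=0$ and $y_j=-b_j(a)$. Then $\Phi_j(y_j)=0$ for all $j$. Using $a\cdot u_0=0$, we find
$$\delta_0=\Phi_0'(0)=-\frac1\alpha\sum_iu_{i0}a_i(a_{i'}+a_{i''})=\frac1\alpha\sum_iu_{i0}a_i^2.$$
As $q(a)$ is positive, all $\delta_j$ have the sign of $\delta_0$. Hence $\delta_j=\sqrt{Q_j(\zeta(a))}/\alpha$. Now (2.3) and (2.5) give
$$q(a)\,b(a)=\tfrac12\,g(\zeta(a))\,\nu(a),\qquad\nu(a)=a\times(a_1^2,a_2^2,a_3^2).$$
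By continuity this holds on all of $\Gamma$.

Since each $b_j(a)$ is a critical point, $dF=-\big(q(a)b(a)\big)\cdot da$. The vector $\nu(a)$ is nonzero because $a$ has entries of both signs. It is not a multiple of $u_0$, because it is orthogonal to $(a_1^2,a_2^2,a_3^2)$. So $\nu\cdot da$ does not vanish on $\Gamma$, and (2) follows.

(3) For a positive critical point we may take $a$ and $b$ real. Then $1+a_ib_j>0$, and $a^\top q=0$ forces $b=b(a)$. A local maximum of $\ell_u$ gives a local maximum of $F$, since $q(a)/N$ is a curve in $\mathcal M$.

Conversely, let $a^*$ be a local maximum of $F$ with $q(a^*)$ of rank two. Take $p\in\mathcal M$ near $q(a^*)/N$, and rescale its rows so that the row sums become $u_0/N$. By Gibbs' inequality this does not decrease $\ell_u$. The new matrix has a left kernel vector $a\in\Gamma$ near $a^*$.

On the convex set $\{p\in\mathcal M:a^\top p=0\}$, the concave function $\ell_u$ satisfies the Lagrange condition at $q(a)/N$, and so it is maximal there. Hence $\ell_u(p)\le F(a)\le F(a^*)$.

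(4) Suppose $a\cdot u_0=0$ and $a$ is not ordinary. Then $a$ is real up to scale, and its nonzero entries take exactly two values. After clearing denominators, the equation $\sum_ia_iu_{ij}/(1+a_ib_j)=0$ has degree one in $b_j$. Its only solution is $b_j(a)$. ∎

**Proof of Theorem 2.1.** As $u$ has rank three, every solution of (1.1) has $q$ of rank two. So Lemma 2.8 (1)–(3) gives $P=2Z(g)$.

By Lemma 2.8 (4) and Lemma 2.7, the other real critical points correspond to the real $[z]$ with $z_1z_2z_3\neq0$ and $f_\varepsilon(z)=0$ for some $\varepsilon\ne(1,\dots,1)$, together with one of the two choices
$$\delta=\pm\big(\sqrt{Q_0},\ \varepsilon_1\sqrt{Q_1},\ \dots,\ \varepsilon_n\sqrt{Q_n}\big).$$
The condition $z_1z_2z_3\ne0$ is automatic, since $f_\varepsilon(e_i)<0$. ∎

### 2.3. Proof of Theorem 2.2

Lemma 2.10 gives the upper bound. Lemma 2.11 produces all counts in the limit where the $n$ ellipses become segments. Lemma 2.12 converts these configurations into positive tables. We use the following result.

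**Theorem 2.9** (Duan, 2026, Theorem 2.3). *Let $\beta>1$, and let $S_1,\dots,S_d$ be pairwise nonproportional positive definite binary quadratic forms. If $L_1,\dots,L_d$ are real linear forms, not all zero, then $\sum_jL_jS_j^{-\beta}$ is nonzero and has at most $2d-1$ zeros on $\mathbb{RP}^1$, counted with multiplicity.*

**Lemma 2.10.** *If $u$ is positive of rank at least two, then $g$ has at most $2n-3$ zeros on $\mathbb P(H)$, counted with multiplicity.*

*Proof.* Choose coordinates $(s,t)$ on $H$ with $e_1=(0,1)$. Direct differentiation gives $f_{tt}=s^2h$ and $f_{ss}=t^2h$, where
$$h=\sum_{j\ge1}\det(Q_j)\,Q_j^{-3/2}-\det(Q_0)\,Q_0^{-3/2}.$$
Some column of $u$ is not proportional to $u_0$. So some $Q_j$ is not proportional to $Q_0$, and a nonzero coefficient survives when proportional forms are merged. Apply Theorem 2.9 to $sh$. It shows that $h\ne0$ and that $h$ has at most $2n$ zeros. In particular $f\neq0$.

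Let $f$ have $M$ zeros with multiplicity. The number $M$ is even, because $f(-z)=f(z)$. Let $\mu\ge1$ be the order of $f$ at $e_1$. Then
$$\varphi(t)=f(1,t)=|t|\,f(1/t,1)$$
has $M-\mu$ real zeros.

- If $\mu=1$, then $\varphi'$ has at least $M-2$ zeros and tends to $0$ at $\pm\infty$. So $\varphi''=h(1,t)$ has at least $M-1$ zeros.
- If $\mu\ge2$, then both $\varphi$ and $\varphi'$ tend to $0$ at $\pm\infty$. So $\varphi''$ has at least $M-\mu+2$ zeros. In addition, $h(s,1)=f_{ss}(s,1)$ vanishes to order $\mu-2$ at $s=0$.

In both cases $M-1\le2n$. By parity, $M\le2n$. Dividing by $z_1z_2z_3$ removes three zeros. ∎

For $G=(\gamma_1,\dots,\gamma_n)\in(\mathbb R^2)^n$, put
$$h_G(z)=\sum_j|\gamma_j\cdot z|,\qquad s_\varepsilon=\sum_j\varepsilon_j\gamma_j,\qquad T(G)=\#\{\varepsilon:|s_\varepsilon|>1\}.$$
Let $\Omega_k$ be the set of $G$ such that $h_G(z)-|z|$ has exactly $2k$ zeros on $\mathbb{RP}^1$, no $\gamma_j\cdot z$ vanishes at any of them, and all of them are simple. This set is open.

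**Lemma 2.11.** *Let $2\le k\le n$, and let $T$ be even with $2k\le T\le2^n$. Then $T(G)=T$ on a nonempty open subset of $\Omega_k$.*

*Proof.* **Step 1: a connected family in $\Omega_k$.** Choose angles $\theta_1<\dots<\theta_k<\theta_{k+1}=\theta_1+\pi$. The tangents to the unit circle at the points $\pm(\cos\theta_j,\sin\theta_j)$ bound a polygon $K$ with vertices $\pm v_1,\dots,\pm v_k$. Here $v_j$ has polar angle $(\theta_j+\theta_{j+1})/2$ and length $\sec((\theta_{j+1}-\theta_j)/2)$.

Put $v_0=-v_k$ and $\gamma_j^\circ=(v_j-v_{j-1})/2$. Then $K$ is the Minkowski sum of the segments $[-\gamma_j^\circ,\gamma_j^\circ]$. On the arc $[\theta_j,\theta_{j+1}]$, its support function equals $v_j\cdot z$. This takes the value $1$ at both ends and $|v_j|$ in the middle.

Choose $\lambda$ with $1/\min_j|v_j|<\lambda<1$, and positive weights $\omega_k,\dots,\omega_n$ with sum one. Set
$$G=\lambda\,(\gamma_1^\circ,\dots,\gamma_{k-1}^\circ,\ \omega_k\gamma_k^\circ,\dots,\omega_n\gamma_k^\circ).$$
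Then $h_G$ is the support function of $\lambda K$. It crosses the value $1$ transversally twice inside each arc, so $G\in\Omega_k$. The parameters $(\theta,\lambda,\omega)$ form a connected set. Hence all these $G$ lie in one component $\Omega$ of $\Omega_k$.

**Step 2: the value $2k$.** Take $K$ regular. Every $s_\varepsilon/\lambda$ lies in $K$, and exactly $2k$ sign vectors give vertices. All other points of $K$ are shorter than the vertices. So $T(G)=2k$ when $\lambda$ is close to $1/|v_1|$.

**Step 3: the value $2^n$.** For $\varepsilon\in\{\pm1\}^k$, put $\varepsilon_{k+1}=-\varepsilon_1$. Summation by parts gives
$$\sum_{j=1}^k\varepsilon_j\gamma_j^\circ=\sum_{j=1}^k\frac{\varepsilon_j-\varepsilon_{j+1}}2\,v_j=\pm(v_{j_1}-v_{j_2}+\dots+v_{j_l}),\tag{2.6}$$
where $l$ is odd and $j_1<\dots<j_l$.

Take $\theta_j=-\eta^j$ for $j\le k$, and let $\eta\to0^+$. Then $|v_k|\to\infty$, while
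$$v_j=\Big(1+O(\eta^{2j+1}),\ -\tfrac12\eta^j+O(\eta^{j+1})\Big)\qquad(j<k).$$
If $j_l=k$, the length of (2.6) tends to infinity. Otherwise its squared length is
$$1+\tfrac14\eta^{2j_1}+O(\eta^{2j_1+1}).$$
So for small $\eta$, all the sums (2.6) have length greater than one. Taking $\lambda$ and $\omega_k$ close to $1$ gives $T(G)=2^n$.

**Step 4: the intermediate values.** For $\varepsilon'\ne\pm\varepsilon$, the linear map $G\mapsto(s_\varepsilon,s_{\varepsilon'})$ is onto $\mathbb R^4$. So $\{|s_\varepsilon|=|s_{\varepsilon'}|=1\}$ is a closed submanifold of codimension two. Removing these finitely many submanifolds leaves $\Omega$ connected.

Near each remaining point, $T(G)$ is either constant or takes two values differing by $2$, each on a set with nonempty interior. Along a path joining the configurations of Steps 2 and 3, no even value can therefore be skipped. ∎

**Lemma 2.12.** *For $n,k,T$ as in Lemma 2.11, there is a positive $3\times n$ table $u$ such that $D(u)\ne0$, the form $E_u$ has $T-3$ real roots, and $Z(g)=2k-3$.*

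*Proof.* Choose $G$ in the open set of Lemma 2.11, with $s_\varepsilon\neq\pm s_{\varepsilon'}$ whenever $\varepsilon\ne\pm\varepsilon'$. Put $Q_0=z\cdot z$ and $Q_j=(\gamma_j\cdot z)^2$ on $\mathbb R^2$, and define $f_\varepsilon$ by (2.1). Then
$$\Pi:=\prod_\varepsilon f_\varepsilon=\prod_{\{\varepsilon,-\varepsilon\}}\big(z\cdot z-(s_\varepsilon\cdot z)^2\big).$$

A factor has distinct roots if $|s_\varepsilon|\ne1$, and they are real exactly when $|s_\varepsilon|>1$. A common root of two factors is orthogonal to $s_\varepsilon+s_{\varepsilon'}$ or to $s_\varepsilon-s_{\varepsilon'}$. These finitely many real directions do not change when $G$ is rescaled, so a general small rescaling avoids them.

We may thus assume that $\Pi$ has $2^n$ distinct roots, $T$ of them real. No $\gamma_j\cdot z$ vanishes at a root, since that root would be shared by two factors. At each real root exactly one $f_\varepsilon$ vanishes, and for $2k$ of the roots it is $f$.

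Now add a small positive multiple of $z\cdot z$ to $Q_1,\dots,Q_n$. The forms become positive definite, and the counts persist by continuity.

The function $f$ has $2k\ge4$ zeros. Choose three of them, with representatives whose sum is zero. Identify $\mathbb R^2$ linearly with $H$ so that these become $e_1,e_2,e_3$. By Lemma 2.6, we have $Q_j=Q_{u_j}$ for positive vectors $u_0,\dots,u_n$. The three equations $f(e_i)=0$ say precisely that $u_0=u_1+\dots+u_n$. So $u=(u_1,\dots,u_n)$ satisfies $\Pi=z_1z_2z_3E_u$ and has the required properties. ∎

**Proof of Theorem 2.2.** (1) Changing one entry of a rank-one matrix gives a matrix of rank at most two. So at a local maximum of rank one, every partial derivative of $\ell_u(p)-N\log\sum p_{ij}$ vanishes, and $p=u/N$.

If $u$ has rank one, then $q(a)=u$ for all $a$. By Lemma 2.8 (3) there is no positive critical point, and the only local maximum is $u/N$.

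Otherwise all local maxima have rank two. By Lemmas 2.8 and 2.10, the function $F$ has at most $4n-6$ critical points on the circle $\Gamma$. At most half of them are local maxima, because a local minimum lies between any two. Now apply Lemma 2.8 (3).

(2) Lemma 2.12 shows that $D\ne0$. Suppose $D(u)\ne0$. Since
$$E_u=g\prod_{\varepsilon\ne(1,\dots,1)}f_\varepsilon,$$
the zeros in Theorem 2.1 are simple and pairwise distinct. Thus $R/2$ is the number of real roots of $E_u$. This number is odd and at most $2^n-3$.

Since $g(-z)=-g(z)$, the number $P/2=Z(g)$ is also odd. Together with (1), this gives (2.2). The critical points of $F$ are nondegenerate, so exactly half of them are local maxima. Finally, on $\{u>0:D\ne0\}$ the real roots of $E_u$ move continuously, and each remains a zero of the same factor. So the counts are locally constant.

(3) Write $P=4k-6$ and $R=2T-6$. Then (2.2) says that $2\le k\le n$, that $T$ is even, and that $2k\le T\le2^n$. By Theorem 2.1, all tables of rank three near the table of Lemma 2.12 have the pair $(R,P)$. ∎

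### 2.4. Proofs of Theorem 2.3 and Corollary 2.4

**Proof of Theorem 2.3.** The variety $\mathcal L$ is the closure of a vector bundle of rank $n-1$ over an irreducible variety of dimension $2n+1$. So it is irreducible of dimension $3n$. Over a dense Zariski open set $U$ of tables, its fibers are finite of constant size and consist of ordinary critical points, and Lemma 2.7 applies. The part of $\mathcal L$ over $U$ is dense.

The elementary symmetric functions of the values of $p_{ij}$ on a fiber are rational functions of $u$. The projection is proper at $u^*$ exactly when all of them are bounded near $u^*$. So the nonproperness set is the union of their polar hypersurfaces; compare Jelonek (1999). It contains $\{N=0\}$, because the row sums of $p$ are $u_0/N$.

Suppose that $N(u^*)\ne0$ and that critical points are unbounded along a sequence $u\to u^*$ in $U$. Pass to a subsequence along which they tend to infinity and the points of $\Sigma_u$ converge to some $\sigma\in\Sigma_{u^*}$. The coordinate $z$ of $\sigma$ is nonzero, and (2.4) forces $z_1z_2z_3=0$. By symmetry, let $z=e_1$.

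Work in the chart $z=(z_1,1,-1-z_1)$, and put $d_j=u_{2j}+u_{3j}$. At $z_1=0$ we have
$$Q_j=d_j^2,\qquad\Lambda_{2j}=\Lambda_{3j}=d_j.$$
So $\sigma$ has $\delta_j=\varepsilon_jd_j$ for some signs $\varepsilon_0,\dots,\varepsilon_n$. The linear equation of $\Sigma_{u^*}$ becomes
$$\sum_{j\in J}d_j=0,\qquad J=\{j\ge1:\varepsilon_j\ne\varepsilon_0\}.\tag{2.7}$$
Call the points with $J=\emptyset$ *trivial*. They belong to $\Sigma_u$ for every $u$.

**Case 1: $u^*$ lies on no hyperplane (2.7) with $J\ne\emptyset$.** Then $\sigma$ is trivial and all $d_j\ne0$. Near $\sigma$, each $\delta_j$ is an analytic function of $(u,z_1)$, equal to $\varepsilon_0d_j$ at $z_1=0$. For $i=2,3$, one factor in the numerator of (2.4) is therefore $O(z_1)$. For $i=1$, the denominator does not vanish. So $p$ stays bounded, a contradiction.

It remains to test a general point $u^*$ of each hyperplane (2.7). At such a point, Case 1 excludes the limits $z=e_2$ and $z=e_3$.

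**Case 2: $|J|=1$ or $|J|=n$.** Exactly one $d_j$ with $0\le j\le n$ vanishes, and $\sigma$ is again trivial. For this $j$, the form $Q_j$ has a simple zero at $z_1=0$, with derivative $-4u_{1j}u_{2j}$.

So $\delta_j$ is a local coordinate on the curve defined by the $n+1$ quadratic equations of $\Sigma_{u^*}$. The other $\delta_l$ are analytic functions of $\delta_j^2$. The linear equation thus has a simple root at $\sigma$. For $u$ near $u^*$, the only point of $\Sigma_u$ near $\sigma$ is then the trivial one. This contradicts the convergence of points with $z_1\ne0$ to $\sigma$.

**Case 3: $2\le|J|\le n-1$.** Now all $d_j\ne0$. Take $\varepsilon_j=1$ for $j\in J$, and $\varepsilon_j=-1$ for all other $j$, including $j=0$. Let $\delta_j(u,z_1)$ be the corresponding analytic branches.

At $z_1=0$, the function $\delta_1+\dots+\delta_n-\delta_0$ equals $2\sum_{j\in J}d_j$. By the implicit function theorem, it vanishes along a curve $u(z_1)$ through $u^*$. For small $z_1\ne0$, Lemma 2.7 gives a critical point. For $j\in J$, the numerator of $p_{2j}$ in (2.4) tends to $4d_0d_j\neq0$, while the denominator tends to zero. So this hyperplane belongs to the nonproperness set. ∎

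**Proof of Corollary 2.4.** Lemma 2.12 with $n=k=2$ gives positive columns $v_1,v_2$ whose function $f$ has four simple zeros. The table $u=(v_1,(1-\eta)v_2,\eta v_2)$ has determinant zero and the same function $f$. Moreover,
$$f_{(1,1,-1)}=f-2\eta\sqrt{Q_{v_2}}.$$
For small $\eta>0$, this function has four simple zeros, different from those of $f$. So the octic $z_1z_2z_3E_u$ has eight distinct roots, and $D(u)\ne0$. The second assertion follows from Theorem 2.2 (2). ∎

### 2.5. Proof of Theorem 2.5

We replace the circle $\Gamma$ by a Grassmannian. Let $u$ be a positive $m\times n$ table with row sum vector $u_0$. Let $W\subset\mathbb R^m$ be an $r$-plane that meets the positive orthant. Let $q_j(W)$ be the unique positive vector in $W$ maximizing $\sum_i(u_{ij}\log q_i-q_i)$. Let $\widetilde F(W)$ be the sum of these $n$ maxima.

Put $\nu_{ij}=u_{ij}/q_{ij}-1$. The columns of $\nu$ lie in $W^\perp$, and
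$$d\widetilde F=\nu q^\top\in W^\perp\otimes W.$$
Let $\mathcal G\cong\mathrm{Gr}(r-1,m-1)$ be the set of $r$-planes containing $u_0$, and let $F=\widetilde F|_{\mathcal G}$.

**Lemma 2.13.** *For generic positive $u$, the function $F$ is Morse, and its critical points correspond bijectively to the positive critical points of rank $r$.*

*Proof.* With $q=Np$, the likelihood equations in rank $r$ are $q^\top\nu=0$ and $\nu q^\top=0$. So their positive solutions correspond to the critical points of $\widetilde F$ at which $q$ has rank $r$. The diagonal of $\nu q^\top$ is $u_0-\sum_jq_j$. Hence all critical points of $\widetilde F$ lie in $\mathcal G$.

We first exclude a drop in rank. The solutions $(q,\nu)$ of the two equations with $\operatorname{rank}q=s<r$ form a vector bundle of total dimension $mn$, in which a general $\nu$ has rank $m-s$. Those with $\operatorname{rank}\nu\le m-r$ form a set of smaller dimension. Since $(q,\nu)$ determines $u$, they do not occur for generic $u$.

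Next, replace $u_{ij}$ by $u_{ij}+q_{ij}\xi_{ij}$, where the columns of $\xi$ lie in $W^\perp$. This fixes $q(W)$ and changes $d\widetilde F$ by $\xi q^\top$. That change is arbitrary when $q$ has rank $r$. By Sard's theorem, $\widetilde F$ is Morse for generic $u$.

Finally, along $\mathcal G$ the differential $d\widetilde F$ takes values in
$$\{A\in W^\perp\otimes W:\operatorname{diag}A\in W\}.$$
The conormal space of $\mathcal G$ is $\{wu_0^\top:w\in W^\perp\}$. If $\operatorname{diag}(wu_0^\top)\in W$, then $\sum_iu_{i0}w_i^2=0$, and so $w=0$. By a dimension count, the two spaces are complementary.

Thus along $\mathcal G$, the differential $d\widetilde F$ is the image of $dF$ under an injective bundle map. So $F$ and $\widetilde F$ have the same critical points, and a degenerate one for $F$ would be degenerate for $\widetilde F$. ∎

**Proof of Theorem 2.5.** (1) The mod 2 Betti numbers of $\mathcal G$ sum to $\binom{m-1}{r-1}$. The lower bound follows from Lemma 2.13 and the Morse inequalities.

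For equality, take $u_{ij}=1+\eta X_{ij}$, where $X$ has zero row and column sums and $m-1$ distinct nonzero singular values. Then, in $C^2(\mathcal G)$,
$$F(W)=\text{const}-\tfrac12\eta^2\sum_j\operatorname{dist}(X_j,W)^2+O(\eta^3).$$
The sum is the Eckart–Young function. It is Morse, and its critical points are spanned by $u_0$ and $r-1$ of the $m-1$ corresponding left singular vectors of $X$. The count persists for small $\eta\neq0$ and for all nearby tables.

(2) Draisma and Rodriguez (2014, Theorem 1) prove that, for generic $u$, the map
$$p_{ij}\mapsto\frac{u_{ij}u_{i0}c_j}{N^3p_{ij}}$$
is a bijection between the critical points of ranks $r$ and $m-r+1$. It preserves positivity, so we may take $r=m-1$. For $W=a^\perp$,
$$F=\text{const}-\sum_j\psi(a,u_j),\qquad\psi(a,v)=\sup_b\sum_iv_i\log(1+a_ib),$$
where $b$ ranges over the interval on which all $1+a_ib>0$. The function $\psi$ is continuous for $v\ge0$ and $a$ with entries of both signs.

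Let $a=(1,-1,-s_3,\dots,-s_m)$ with $0<s_i<1$. Put $\tau_l=(l-\frac12)/k$, and let $\kappa>0$ be small. For each $i\ge3$, use the following $k+1$ columns, whose other entries are zero:

- for $1\le l\le k$, a column with $\tau_l$ in row $1$ and $(1-\tau_l)/2$ in row $i$;
- a column with $1$ in row $2$ and $k/4+\kappa$ in row $i$.

Their terms depend only on $s=s_i$. Maximizing over $-1\le b\le1$, we find that $s(1-s^2)\,\partial_s\psi$ equals
$$\max(s-\tau_l,0)-\tfrac12(1-\tau_l)s(1+s)\qquad\text{and}\qquad(k/4+\kappa)s(1-s),$$
respectively. So the sum $\Psi(s)$ of these terms satisfies
$$s(1-s^2)\Psi'(s)=\kappa s(1-s)-\tfrac k2\operatorname{dist}\big(s,\tfrac1k\mathbb Z\big)^2.$$

For $1\le l<k$, this is negative at $\tau_l$ and positive at $l/k$. Hence on each of the $(k-1)^{m-2}$ disjoint boxes $\prod_i[\tau_{l_i},l_i/k]$, the function $\sum_i\Psi(s_i)$ attains its minimum only in the interior.

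Add zero columns until there are $n-1$ columns, and replace all zero entries by a small $\eta>0$. Choose the last column so that $u_0=t(1,1,\eta,\dots,\eta)$, with $t$ large. On $\mathcal G$ we then have $a_2=-1+\eta\sum_is_i$. The last column contributes $O(1/t)$, since $a\cdot u_n=O(1)$ and its concavity in $b$ is of order $t$.

So, up to a constant, $-F$ is uniformly close to $\sum_i\Psi(s_i)$ on the boxes. Each box contains a critical point of $F$, and this persists for nearby tables. Lemma 2.13 completes the proof. ∎

## 3. Algorithm

### 3.1. Counting Procedure

The theorems give a procedure that needs no Gröbner basis.

**Input:** A positive rational $3\times n$ table $u$ of rank three with $D(u)\ne0$.

**Output:** $R(u)$, $P(u)$ and the number of local maxima.

- **Step 1.** Form $Q_0,\dots,Q_n$ and $E_u$.
- **Step 2.** Isolate the real roots of $E_u$. Let $\rho$ be their number.
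- **Step 3.** At each root, exactly one of $g$ and the $f_\varepsilon$ with $\varepsilon\ne(1,\dots,1)$ vanishes. A root equal to some $e_i$ belongs to $g$. For any other root, refine its interval until all factors but one are certified nonzero. Let $\rho_+$ be the number of roots that belong to $g$.
- **Step 4.** Return $2\rho$, $2\rho_+$ and $\rho_+$.

Correctness follows from Theorems 2.1 and 2.2. For maximum likelihood estimation, $E_u$ need not be formed. It suffices to find the at most $2n-3$ zeros of $g$ and compare the values of $F$ at their preimages under $\zeta$.

### 3.2. Running Examples

**Example 3.1.** Let
$$u=\begin{pmatrix}8&4&10&5\\2&4&4&8\\8&10&4&5\end{pmatrix}.$$
At $z=(-1,2,-1)$, the values $\sqrt{Q_1},\dots,\sqrt{Q_4}$ are $12,18,18,24$, and $\sqrt{Q_0}=72$. So $g(z)=0$. Take $x=(-3,0,3)$ and the larger roots $(y_0,\dots,y_4)=(\frac32,1,1,2,2)$. Then (2.4) gives the positive critical point
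$$p=\frac1{48}\begin{pmatrix}6&3&6&3\\2&4&2&4\\4&5&4&5\end{pmatrix}.$$

**Example 3.2.** Let $u$ be the $3\times3$ table with diagonal entries $2$ and all other entries $1$. With $S=z_1^2+z_2^2+z_3^2$, we have $Q_j=2S+5z_j^2$ and $Q_0=32S$.

By symmetry, $f$ vanishes to even order at each $e_i$. By Lemma 2.10, the three points $e_i$ are therefore the only zeros of $g$, and they are simple. Since $Q_j\le16S/3$ for $j\ge1$, all other $f_\varepsilon$ are negative. Hence $(R,P)=(6,6)$.

Up to simultaneous permutations of rows and columns, the positive critical points are
$$\frac1{24}\begin{pmatrix}4&2&2\\2&3&3\\2&3&3\end{pmatrix}\qquad\text{and}\qquad\frac1{27}\begin{pmatrix}3&3&3\\3&4&2\\3&2&4\end{pmatrix}.$$
The three matrices of the first kind are the local maxima.

## 4. Discussion

For $3\times n$ matrices of rank two, the ML-degree is the exact bound on the generic number of real critical points. It overestimates the number of positive ones exponentially. The counts change only across $D=0$, and the nonproperness set plays no role on positive data. We do not claim that $D$ is the smallest polynomial with this property, and we have not counted the components of its complement.

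For $m\ge4$ rows we have proved only lower bounds. Lemma 2.13 reduces the problem to a sum of $n$ functions on a manifold of dimension $(r-1)(m-r)$. Is $P$ bounded by a polynomial in $n$ when $m$ and $r$ are fixed? In rank two, Theorem 2.5 shows that its degree would be at least $m-2$. Theorem 2.2 shows that this degree is correct for $m=3$.
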